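\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The worst case of the regularized dual IRLS scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dual IRLS scheme with exponent $p>2$ and fixed relaxation interval $[\delta_-,\delta_+]$, started from the least-squares solution. If $K=(\delta_+/\delta_-)^{p-2}$ is at least exponential in $M$, there are weighted $\ell^p$ regression problems with $M$ rows on which the scheme needs $2^{\Omega(M)}$ steps to halve its energy error. For all large $K$, there are regression problems and weighted graphs on which each of arbitrarily many steps removes only a fraction $O(1/K)$ of the error. Conversely, for $\delta_+\geq 6\delta_-$, halving takes $O(p^2M^42^M\log(4K))$ steps, and every step removes at least the fraction $1/(2K)$.
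\end{abstract}
\maketitle

\section{Introduction}
Regression in $\ell^p$ and semi-supervised learning with the graph $p$-Laplacian both lead to the minimization of
\begin{align}\label{eq:lp}
\frac1p\sum_{\alpha=1}^M w_\alpha\,|(Av-b)_\alpha|^p\qquad\text{over all }v\in\R^N.
\end{align}
For $p>2$, Storn \cite{Sto26} solves this problem by applying iteratively reweighted least squares to its dual, building on the Ka\v{c}anov schemes in \cite{DFTW20,BDS23}. The weights of this dual IRLS scheme (dIRLS) are truncated by means of a relaxation interval $[\delta_-,\delta_+]$. Without truncation one obtains, up to normalization, the iteration of Rice and Usow \cite{RU68}. By \cite[Thm.~7]{Sto26}, the dual energy errors $E_k$ satisfy with some constant $c_p>0$
\begin{align}\label{eq:known}
E_{k+1}\leq (1-c_p/K)\,E_k,\qquad\text{where }K\coloneqq(\delta_+/\delta_-)^{p-2}.
\end{align}

This estimate looks very pessimistic. The graph experiments in \cite[Sec.~4.2]{Sto26} converge quickly although $K=10^{48}$. For the Ka\v{c}anov iteration in finite dimensions, Heid and S\"uli \cite{HS22} prove an asymptotic contraction factor that is independent of the truncation. The peak function example in \cite[Sec.~4]{DFTW20} rules out such a factor for the first steps, but the delay it causes is only of order $\log\log K$. One might therefore hope to replace $K$ in \eqref{eq:known} by a much smaller quantity, at least on average over many steps or at the price of a polynomial factor in $M$.

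We show that neither is possible. The following statements hold for all $p>2$, with constants that do not depend on $p$.
\begin{itemize}
\item If $m$ is large and $K\geq5^m$, there is a problem \eqref{eq:lp} with $O(m)$ rows and $E_{2^m}\geq(1-2^{-m})E_1$ (Theorem~\ref{thm:exp}). Hence, no polynomial in $M$ and $\log K$ bounds the number of steps needed to halve the error.
\item If $K$ is large, there is for every $n$ a problem with $E_{k+1}>(1-C/K)E_k$ for all $k<n$ (Theorem~\ref{thm:sharp}). It can be chosen as an unweighted regression problem or as a graph $p$-Laplace problem (Corollaries~\ref{cor:reg} and \ref{cor:graph}).
\item If $\delta_+\geq6\delta_-$, then \eqref{eq:known} holds with $c_p=1/2$, and $O(p^2M^42^M\log(4K))$ steps halve the error (Theorem~\ref{thm:upper}).
\end{itemize}
In contrast, the methods in \cite{AKPS24,ENV25} solve \eqref{eq:lp} for fixed $p$ with $M^{(p-2)/(3p-2)}$ least-squares problems, up to logarithmic factors. Our examples depend on $p$ and $[\delta_-,\delta_+]$. They assume exact arithmetic and an interval that stays fixed during the iteration.

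The examples rely on rows whose residual vanishes in every second step, which keeps their weight small in the remaining steps. It is known that vanishing residuals can trap unregularized schemes \cite{RU68,SV16}. The truncation removes these traps, so we have to produce new zeros again and again. We prescribe the iterates first and derive the problem from them, in the spirit of performance estimation \cite{DT14}. For the exponential bound the iterates run a binary counter, a device familiar from lower bounds for strategy improvement \cite{Fri09}.

Section~\ref{sec:scheme} recalls the scheme and proves the upper bounds. Section~\ref{sec:lower} contains the two constructions. Section~\ref{sec:app} transfers the second one to unweighted regression and to graphs.

\section{The dual IRLS scheme}\label{sec:scheme}
\subsection{Minimization problem}
We fix $p>2$ and $0<\delta_-<\delta_+<\infty$. The regularized integrand $\phi_\delta$ of \cite[Sec.~3.3]{Sto26} has the derivative
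\begin{align*}
g(t)\coloneqq(\delta_-\vee|t|\wedge\delta_+)^{p-2}\,t.
\end{align*}
A \emph{problem with $M$ rows} consists of a matrix $A\in\R^{M\times N}$ of rank $N$, vectors $b\in\R^M$ and $f\in\R^N$, and positive weights $W=\diag(w)$. It asks for the minimizer $u$ of
\begin{align*}
J(v)\coloneqq\sum_{\alpha=1}^M w_\alpha\,\phi_\delta(|(Av-b)_\alpha|)-f\cdot v.
\end{align*}
This is the setting of \cite[Sec.~2.1]{Sto26} after elimination of the constraint. For $f=0$ we speak of a \emph{weighted regression problem}. We call the regularization \emph{exact} if all entries of $Au-b$ belong to $\{0\}\cup[\delta_-,\delta_+]$. In this case $u$ also solves the Euler--Lagrange equation of the unregularized problem.

Dividing $b$ and $v$ by $\delta_+$ and $f$ by $\delta_+^{p-1}$, we may assume from now on that
\begin{align*}
\delta_+=1,\qquad\text{and we set}\qquad\eps\coloneqq1/K=\delta_-^{p-2}.
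\end{align*}
The dual integrand $\psi(s)\coloneqq\phi_\delta^*(|s|)$ satisfies
\begin{align*}
\psi'(s)=g^{-1}(s)=\frac{s}{a(s)}\qquad\text{with}\qquad a(s)\coloneqq\eps\vee|s|^{(p-2)/(p-1)}\wedge1.
\end{align*}
We write the dual variable of \cite{Sto26} as $\sigma=Ws$ and call $s$ the flux. The flux $s^*\coloneqq g(Au-b)$, with $g$ applied entrywise, minimizes
\begin{align*}
J^*(s)\coloneqq\sum_{\alpha=1}^M w_\alpha\big(\psi(s_\alpha)+b_\alpha s_\alpha\big)\qquad\text{over}\qquad\Sigma_f\coloneqq\{s\in\R^M\colon A^\top Ws=f\}.
\end{align*}
The dIRLS scheme determines $u^k$ and $s^k$ for $k\geq1$ from the linear system
\begin{align}\label{eq:scheme}
s^k_\alpha=a(s^{k-1}_\alpha)\,(Au^k-b)_\alpha\quad\text{for all }\alpha,\qquad s^k\in\Sigma_f.
\end{align}
We always use $s^0=0$. For $f=0$ this makes $u^1$ the least-squares solution with weights $w$. The errors are
\begin{align*}
E_k\coloneqq J^*(s^k)-J^*(s^*)\qquad\text{for }k\geq1.
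\end{align*}

Let $D(t,s)\coloneqq\psi(t)-\psi(s)-\psi'(s)(t-s)$. Convexity and the quadratic majorization in \cite[Lem.~9]{Sto26} give
\begin{align}\label{eq:D}
0\leq D(t,s)\leq\frac{(t-s)^2}{2a(s)}\qquad\text{for all }s,t\in\R.
\end{align}
For $s,t\in\Sigma_f$ and any residual $r=Av-b$, the relation $A^\top W(t-s)=0$ implies
\begin{align}\label{eq:identity}
J^*(t)-J^*(s)=\sum_\alpha w_\alpha\Big(D(t_\alpha,s_\alpha)-\big(r_\alpha-\psi'(s_\alpha)\big)(t_\alpha-s_\alpha)\Big).
\end{align}
In particular, we have
\begin{align}\label{eq:error}
E_k=\sum_\alpha w_\alpha D(s^k_\alpha,s^*_\alpha).
\end{align}

\subsection{Upper bounds}
The next theorem limits how slow an example can be.
\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\delta_+\geq6\delta_-$. Every problem with $M$ rows satisfies
\begin{align}\label{eq:contraction}
E_{k+1}\leq\Big(1-\frac1{2K}\Big)E_k\qquad\text{for all }k\geq1.
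\end{align}
Moreover, $E_k>E_1/2$ holds for at most $10\,p^2M^4\,2^M\ln(4K)$ indices $k$.
\end{theorem}

We begin with two elementary estimates. Set $\|d\|_k^2\coloneqq\sum_\alpha w_\alpha d_\alpha^2/a(s_\alpha^k)$ and $d^k\coloneqq s^{k+1}-s^k$. By \eqref{eq:scheme} we have
\begin{align}\label{eq:step}
(Au^{k+1}-b)_\alpha-\psi'(s^k_\alpha)=d^k_\alpha/a(s^k_\alpha).
\end{align}
Inserting this residual in \eqref{eq:identity} and using \eqref{eq:D} shows
\begin{align}\label{eq:descent}
\|d^k\|_k^2\leq2(E_k-E_{k+1}).
\end{align}
Since $a(s)=(\delta_-\vee|\psi'(s)|\wedge1)^{p-2}$, we also have for all $\vartheta\geq1$
\begin{align}\label{eq:slope}
g'(r)\leq(p-1)\vartheta^{p-2}a(s)\qquad\text{for almost all }|r|\leq\vartheta|\psi'(s)|.
\end{align}
The bound in terms of $M$ holds because the scheme can only be slow near one of the $2^M$ energy levels
\begin{align*}
e(\cZ)\coloneqq\inf\{J^*(t)-J^*(s^*)\colon t\in\Sigma_f,\ t_\alpha=0\text{ for all }\alpha\in\cZ\},\qquad\cZ\subset\{1,\dots,M\}.
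\end{align*}
\begin{lemma}[Critical levels]\label{lem:levels}
For every $k\geq1$ there is a set $\cZ_k$ with
\begin{align*}
|E_k-e(\cZ_k)|\leq3p^2M^4(E_k-E_{k+1}).
\end{align*}
\end{lemma}
\begin{proof}
\textit{Step 1 (Choice of the set).}
Write $s\coloneqq s^k$, $z_\alpha\coloneqq\psi'(s_\alpha)$, $\omega_\alpha\coloneqq(w_\alpha a(s_\alpha))^{1/2}$, and $\rho\coloneqq\sqrt M\,\|d^k\|_k$. As in \cite{Knu85}, we select a set $\cB$ of $N$ rows of $\tilde A\coloneqq\diag(\omega)A$ that maximizes $|\det\tilde A_\cB|$. Cramer's rule gives $\tilde A=\Theta\tilde A_\cB$ with a matrix $\Theta$ whose entries lie in $[-1,1]$. Let $r=Av-b$ be the residual that equals $z$ on $\cB$. By \eqref{eq:step} the vector $\xi\coloneqq\diag(\omega)(Au^{k+1}-b-z)$ has Euclidean norm $\|d^k\|_k$, and $\diag(\omega)(r-z)=\xi-\Theta\xi_\cB$. Consequently,
\begin{align*}
\omega_\alpha|r_\alpha-z_\alpha|\leq\rho\qquad\text{for all }\alpha.
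\end{align*}
We set $\cZ\coloneqq\{\alpha\notin\cB\colon\omega_\alpha|z_\alpha|\leq p\rho\}$. Then $w_\alpha|r_\alpha-z_\alpha||s_\alpha|\leq p\rho^2$ for all $\alpha\in\cZ$.

\textit{Step 2 (Lower bound).}
Let $t\in\Sigma_f$ vanish on $\cZ$ and consider the addends in \eqref{eq:identity}. They are non-negative for $\alpha\in\cB$ and at least $-p\rho^2$ for $\alpha\in\cZ$. For any other row we have $|r_\alpha|\leq(1+1/p)|z_\alpha|$, and the addend is smallest for $t_\alpha=g(r_\alpha)$. By \eqref{eq:slope} it is therefore at least
\begin{align*}
-w_\alpha(r_\alpha-z_\alpha)\big(g(r_\alpha)-g(z_\alpha)\big)\geq-3p\,\omega_\alpha^2(r_\alpha-z_\alpha)^2\geq-3p\rho^2.
\end{align*}
This shows $e(\cZ)-E_k\geq-3pM\rho^2$.

\textit{Step 3 (Upper bound).}
Set $\zeta_\alpha\coloneqq-\omega_\alpha z_\alpha$ on $\cZ$, $\zeta_\beta\coloneqq-\sum_{\alpha\in\cZ}\Theta_{\alpha\beta}\zeta_\alpha$ on $\cB$, and $\zeta_\alpha\coloneqq0$ elsewhere. Then $\tilde A^\top\zeta=0$, so $t_\alpha\coloneqq s_\alpha+\omega_\alpha\zeta_\alpha/w_\alpha$ defines an element of $\Sigma_f$. It vanishes on $\cZ$ and satisfies $\|t-s\|_k^2=|\zeta|^2\leq p^2M^3\rho^2$. Now \eqref{eq:D} and \eqref{eq:identity} yield
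\begin{align*}
e(\cZ)-E_k\leq\tfrac12p^2M^3\rho^2+pM\rho^2.
\end{align*}
Altogether $|E_k-e(\cZ)|\leq\frac32p^2M^3\rho^2$, and the claim follows from \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Step 1 (Contraction).}
Let $s\in\R$, $z=\psi'(s)$, and $z'\neq z$. If $|z'|\geq2|z|$, the bound $|g(t)|\leq|t|$ shows that the quotient $(g(z')-g(z))/(z'-z)$ is at most $2\leq2Ka(s)$. Otherwise, \eqref{eq:slope} bounds it by $(p-1)2^{p-2}a(s)\leq6^{p-2}a(s)\leq Ka(s)$. We pass to the inverse function $\psi'$ and integrate to get
\begin{align*}
D(t,s)\geq\frac{(t-s)^2}{4Ka(s)}\qquad\text{for all }s,t\in\R.
\end{align*}
With \eqref{eq:identity} and \eqref{eq:step} this leads to
\begin{align*}
-E_k\geq\frac1{4K}\|s^*-s^k\|_k^2-\|d^k\|_k\|s^*-s^k\|_k\geq-K\|d^k\|_k^2.
\end{align*}
Thus \eqref{eq:descent} implies \eqref{eq:contraction}.

\textit{Step 2 (Counting).}
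Set $\gamma\coloneqq1/(3p^2M^4)$ and $\eta\coloneqq E_1/(4K)$. Fix $\cZ$, let $e\coloneqq e(\cZ)\wedge E_1$, and consider the indices $k$ with $E_k>E_1/2$ and $\cZ_k=\cZ$. They satisfy
\begin{align*}
E_k-E_{k+1}\geq\eta\vee\gamma|E_k-e|\qquad\text{and}\qquad|E_k-e|\leq E_1.
\end{align*}
At most three of them have $|E_k-e|\leq\eta$. While $E_k-e>\eta$, this difference shrinks at least by the factor $1-\gamma$ from one such index to the next. Once $e-E_k>\eta$, that difference grows at least by the factor $1+\gamma$. The number of these indices is hence at most $5+3\gamma^{-1}\ln(4K)\leq10p^2M^4\ln(4K)$. It remains to sum over $\cZ$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Orbits}
Throughout this section $n$ denotes a number of steps. We write $y\otimes z\coloneqq yz^\top$ and $\one\coloneqq(1,\dots,1)^\top\in\R^n$. Sequences on $\Z$ are restricted to $\{1,\dots,n\}$ whenever they are used as vectors. An orbit describes a possible history of a single row in \eqref{eq:scheme}.
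\begin{definition}[Orbit]
An orbit consists of vectors $s,r\in\R^n$ with
\begin{align*}
s_k=a(s_{k-1})\,r_k\qquad\text{for }k=2,\dots,n
\end{align*}
and a rest value $c\in\{0,1\}$. A finite family of orbits $(s_\alpha,r_\alpha,c_\alpha)$ with weights $w_\alpha>0$ has the \emph{matrix} and the \emph{energies}
\begin{align*}
\sum_\alpha w_\alpha(s_\alpha-c_\alpha\one)\otimes(r_\alpha-c_\alpha\one)\qquad\text{and}\qquad\cE_k\coloneqq\sum_\alpha w_\alpha D(s_{\alpha,k},c_\alpha).
\end{align*}
\end{definition}
Both quantities add up when families are joined. We look for families with matrix zero. This condition says that differences of fluxes are orthogonal to differences of residuals, as in Tellegen's theorem for electrical networks \cite{Tel52}. To turn such a family into a regression problem, we need the following reduction.

\begin{lemma}[Removing the right-hand side]\label{lem:rhs}
Consider a problem with minimizer $u$ and $f=\sum_i\gamma_if_i$, where $\gamma_i>0$. For $\tau>0$, replace $f$ by zero and add for each $i$ a row with
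\begin{align*}
\text{residual}\quad\delta_--\tau f_i\cdot(v-u)\qquad\text{and weight}\quad\gamma_i/(\tau g(\delta_-)).
\end{align*}
The new problem has the minimizer $u$, and each of its errors $E_k$ converges to that of the original problem as $\tau\to0$.
\end{lemma}
\begin{proof}
Let $\varsigma_i$ denote the fluxes of the new rows. The constraint on the fluxes reads
\begin{align*}
A^\top Ws=\sum_i\gamma_if_i\,\varsigma_i/g(\delta_-).
\end{align*}
It holds for $s=s^*$ and $\varsigma_i=g(\delta_-)$, so $u$ is the minimizer. In this form, the system \eqref{eq:scheme} is also meaningful and non-singular for $\tau=0$. It then yields $\varsigma_i^k=\eps\delta_-=g(\delta_-)$ and the original iterates. Since $a$ is Lipschitz continuous, induction over $k$ shows that the iterates for $\tau>0$ differ from these by $O(\tau)$. By \eqref{eq:D}, the new rows contribute $O(\tau^2)/\tau$ to \eqref{eq:error}.
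\end{proof}

\begin{lemma}[Realization]\label{lem:real}
Suppose that a family of $M$ orbits has the matrix zero. Then $(\cE_1,\dots,\cE_n)$ is a limit of error vectors $(E_1,\dots,E_n)$ of
\begin{enumerate}
\item problems with $M+2$ rows and $b=0$,\label{itm:b}
\item weighted regression problems with $M+3$ rows and exact regularization.\label{itm:f}
\end{enumerate}
\end{lemma}
\begin{proof}
We collect the $k$-th entries of the orbits in $\bar s^k,\bar r^k\in\R^M$ and the rest values in $c\in\R^M$. Let the columns of $A$ form a basis of the span of all $\bar r^l-c$. The assumption means that $A^\top W(\bar s^k-c)=0$ for all $k$. Set $(t_1,t_2)\coloneqq(\delta_-,1)$ and define $h_1,h_2\in\R^M$ by
\begin{align*}
\delta_-h_1+h_2=c\qquad\text{and}\qquad\delta_-h_1+Kh_2=K\bar s^1.
\end{align*}
Our problem has the unknowns $(v,x_1,x_2)$. Its residuals are $Av+x_1h_1+x_2h_2$ with weights $w$, as well as $x_1$ and $x_2$ with weight $1/\tau$. Its right-hand side has the components $A^\top Wc$ and $g(t_i)/\tau+h_i^\top Wc$ for $i=1,2$. The constraint on the fluxes $(s,\varsigma_1,\varsigma_2)$ thus reads
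\begin{align*}
A^\top W(s-c)=0\qquad\text{and}\qquad\varsigma_i=g(t_i)-\tau h_i^\top W(s-c).
\end{align*}
Since $g(c)=c$, the minimizer is $(0,t_1,t_2)$. Its residuals belong to $\{0,\delta_-,1\}$.

For $\tau=0$ the system \eqref{eq:scheme} is block triangular and non-singular. Its first step gives $(x_1,x_2)=(\delta_-,K)$, $v=0$, and the flux $\bar s^1$. All later steps give $(x_1,x_2)=(\delta_-,1)$, so that the first $M$ residuals are $Av+c$. As $\bar r^k$ has this form and $\bar s^k$ satisfies the constraint, uniqueness and induction show that the $k$-th flux is $\bar s^k$ for all $k\leq n$. Letting $\tau\to0$ as in the proof of Lemma~\ref{lem:rhs} gives \eqref{itm:b}. An application of that lemma with a single new row gives \eqref{itm:f}.
\end{proof}

Our constructions share two building blocks. The first one stays in the range where the problem is quadratic.
\begin{lemma}[Linear orbits]\label{lem:linear}
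Every symmetric positive semi-definite $S\in\R^{n\times n}$ is the matrix of a family of $\operatorname{rank}(S)$ orbits with energies $\cE_k=S_{kk}/2$.
\end{lemma}
\begin{proof}
It suffices to treat $S=z\otimes z$. Choose $\beta>0$ with $\beta|z_k|\leq\delta_-$ for all $k$, and take $r=\beta z$, $s=\eps r$, $c=0$, and the weight $1/(\eps\beta^2)$.
\end{proof}

The second block has a non-symmetric matrix. It uses the value $a=1$ at the times in a set $H$ and the value $a=\eps$ on the support of a sequence $z$.
\begin{definition}[Admissible triple]
A set $H\subset\Z$ and sequences $y,z\colon\Z\to\R$ are admissible if
\begin{enumerate}
\item distinct elements of $H$ differ by at least four, and $y$ vanishes outside of $H$,
\item $z$ vanishes on $H$ and on $H+1$, and $z_kz_{k+1}=0$ for all $k$,
\item $z$ is constant on $H-1$ and constant on $H-2$.
\end{enumerate}
We denote the indicator function of $H-1$ by $\chi$.
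\end{definition}
\begin{lemma}[Switch]\label{lem:switch}
Let $(H,y,z)$ be admissible and let $\eta>0$. There is a family of at most two orbits whose matrix equals
\begin{align*}
(y+\eps z)\otimes(y+z)+\eta'\chi\otimes\chi\qquad\text{for some }\eta'\in[0,\eta]
\end{align*}
and whose energies satisfy $\cE_k\leq y_k^2+\eps z_k^2+\eps z_{k-1}^2+\eta$.
\end{lemma}
\begin{proof}
All orbits in this proof have the rest value zero. Let $\zeta_1$ and $\zeta_2$ be the values of $z$ on $H-1$ and $H-2$.

If $\zeta_1\neq0$, we set $\beta\coloneqq K/\zeta_1$ and take $s=\beta(y+\eps z)$ and $r=\beta(y+z)$ with weight $\beta^{-2}$. For $k\in H$ we have $s_{k-1}=1$ and $s_k=r_k$. If $z_k\neq0$, we have $s_{k-1}=0$ and $s_k=\eps r_k$. In all other cases $s_k=r_k=0$. Hence, this is an orbit, and $\eta'=0$.

If $\zeta_1=0$, we choose $\beta$ with $K\beta^{-2}\leq\eta$, set $a_0\coloneqq a(\beta\eps\zeta_2)$, and take
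\begin{align*}
s^\pm=\beta(y+\eps z)\pm\chi\qquad\text{and}\qquad r^\pm=\beta(y+z)\pm\chi/a_0,
\end{align*}
each with weight $\beta^{-2}/2$. For $k\in H-1$ we have $a(s^\pm_{k-1})=a_0$, and the other indices are checked as before. The mixed terms in the matrix cancel, which leaves $\eta'=\beta^{-2}/a_0\leq\eta$.

In both cases the energy bound follows from $D(s,0)\leq1+s^2$ for $k\in H$ and from $D(s,0)\leq Ks^2$ for $k\notin H$. The former holds since $|\psi'(s)|\leq1\vee|s|$, and the latter is a consequence of \eqref{eq:D}.
\end{proof}

For the rest of this section, all constants hidden in $O(\cdot)$, $\lesssim$, and $\eqsim$ are absolute.

\subsection{Exponentially many steps}
The following theorem is our main result. Theorem~\ref{thm:upper} shows that, for fixed $p$ and $K=5^m$, its number of rows is optimal up to a constant factor.
\begin{theorem}[Exponential lower bound]\label{thm:exp}
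There are absolute constants $m_0$ and $C$ with the following property. For all $p>2$, all integers $m\geq m_0$, and all relaxation intervals with $K\geq5^m$ there is a weighted regression problem with at most $Cm$ rows and exact regularization such that
\begin{align*}
E_{2^m}\geq(1-2^{-m})\,E_1>0.
\end{align*}
\end{theorem}

We first set up the counter. Let $n\coloneqq2^m$ and $q\coloneqq m+1$. We write each time as $k=4i+\nu$ with a \emph{count} $i\in\Z$ and a \emph{phase} $\nu\in\{0,1,2,3\}$. For $j=0,\dots,m-1$ let $\beta_j(i)$ be the $j$-th binary digit of $i\bmod 2^m$, and set
\begin{align*}
\bar\beta_j\coloneqq1-\beta_j,\qquad\kappa_j\coloneqq\bar\beta_j\prod_{j'<j}\beta_{j'},\qquad\kappa_{>j}\coloneqq\sum_{j'>j}\kappa_{j'}.
\end{align*}
Thus $\kappa_j$ indicates that the lowest zero digit has position $j$. The counts of the times $1,\dots,n$ lie in $[0,2^{m-2}]$. For these counts, exactly one $\kappa_j(i)$ is non-zero and
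\begin{align}\label{eq:increment}
\beta_j(i+1)-\beta_j(i)=\bar\beta_j(i)-\bar\beta_j(i+1)=\kappa_j(i)-\kappa_{>j}(i).
\end{align}
The matrix $\Phi\in\R^{n\times12m}$ has one column for each phase $\nu$ and each of the $3m$ functions $\beta_j,\bar\beta_j,\kappa_j$. At time $4i+\nu$ this column contains the value of the function at $i$, and at times of the other phases it vanishes. The diagonal entries of $\Phi\Phi^\top$ equal $q$, and the entries that couple different phases are zero. We define $F\in\R^{n\times n}$ by
\begin{align*}
F_{kl}\coloneqq q(k+1-l)-(\Phi\Phi^\top)_{kl}.
\end{align*}
This matrix vanishes for $l\in\{k,k+1\}$, as does $y\otimes z$ for every admissible triple. The next lemma writes it as a short sum of such products.

\begin{lemma}[Decomposition]\label{lem:decomp}
The matrix $F$ is a sum of $O(m)$ terms $\gamma\,y\otimes z$ with $|\gamma|\lesssim m2^m$ and $\{0,1\}$-valued sequences $y,z$. Each term belongs to an admissible triple $(H,y,z)$ for which each of the vectors $y,z,\chi$ has the form $\Phi\xi$ with $|\xi|^2\leq q$.
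\end{lemma}
\begin{proof}
We fix two phases and treat the block of entries with $k=4i+\nu$ and $l=4i'+\nu'$. All sets $H$ below consist of times of phase $\nu$, and all sequences $z$ vanish outside of phase $\nu'$. Let $h\in\{-2,-1,0,1\}$ satisfy $\nu+h\equiv\nu'\bmod4$. Among the four sets $H-2,\dots,H+1$, only $H+h$ can meet the support of $z$. We split
\begin{align}\label{eq:split}
F_{kl}=q(k+h-l)+\big(q(1-h)-(\Phi\Phi^\top)_{kl}\big).
\end{align}

\textit{Step 1 (First addend).}
We have $k+h-l=4(I-I')$, where $(I,I')$ equals $(i,i'+1)$, $(i,i')$, or $(i+1,i')$ according to whether $\nu+h-\nu'$ equals $-4$, $0$, or $4$. The last case requires $\nu=3$. Since $0\leq I,I'<2^m$ for $1\leq k,l\leq n$, we obtain
\begin{align*}
I-I'=\sum_{j=0}^{m-1}2^j\big(\beta_j(I)\bar\beta_j(I')-\bar\beta_j(I)\beta_j(I')\big).
\end{align*}
In each product we let $y$ be the first factor, $z$ the second one, and $H$ the support of $y$. As $l=k+h$ implies $I=I'$, the sequence $z$ vanishes on $H+h$. The triple is thus admissible.

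\textit{Step 2 (Second addend).}
For $h=1$ the second addend in \eqref{eq:split} vanishes. For $h\in\{-2,-1\}$ it is constant, and we let $H$ contain all times of phase $\nu$ and let $y,z$ be the indicator functions of the two phases. For $h=0$ it equals
\begin{align*}
\sum_{j=0}^{m-1}\big(\beta_j(i)\bar\beta_j(i')+\kappa_{>j}(i)\kappa_j(i')\big)+\sum_{j=0}^{m-1}\big(\bar\beta_j(i)\beta_j(i')+\kappa_j(i)\kappa_{>j}(i')\big).
\end{align*}
Here we take $H=\{4i+\nu\colon\beta_j(i)=1\}$ in the first sum and $H=\{4i+\nu\colon\beta_j(i)=0\}$ in the second. These triples are admissible because $\kappa_{>j}\leq\beta_j$ and $\kappa_j\leq\bar\beta_j$.

\textit{Step 3 (Representation).}
Each of the sequences $y,z,\chi$ is supported in one phase. There it is given by one of the functions $1,\beta_j,\bar\beta_j,\kappa_j,\kappa_{>j},\beta_j(\cdot+1),\bar\beta_j(\cdot+1)$ of the count. Indeed, passing from $H$ to $H-1$ changes the count only for $\nu=0$, in which case $H$ is defined in terms of $i$ and not of $i+1$. By \eqref{eq:increment} and $1=\beta_0+\bar\beta_0$, each sequence is a signed sum of at most $q$ distinct columns of $\Phi$.
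\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\textit{Step 1 (A matrix identity).}
The formula $k=\nu(\beta_0+\bar\beta_0)(i)+4\sum_j2^j\beta_j(i)$ provides a vector $x\in\R^{12m}$ with
\begin{align*}
(\Phi x)_k=qk\quad\text{for all }k\qquad\text{and}\qquad X\coloneqq|x|^2\eqsim m^24^m.
\end{align*}
We set $S\coloneqq(\one x^\top-\Phi)(\one x^\top-\Phi)^\top+X\,\one\otimes\one$ and $\pi_l\coloneqq2X+q-2ql$. Then $S_{kl}=2X-qk-ql+(\Phi\Phi^\top)_{kl}$, and so
\begin{align}\label{eq:balance}
S+F-\one\otimes\pi=0.
\end{align}
Moreover, all $v\in\R^n$ satisfy
\begin{align}\label{eq:slack}
v^\top Sv=|(\one\cdot v)x-\Phi^\top v|^2+|(\one\cdot v)x|^2\geq\tfrac12|\Phi^\top v|^2.
\end{align}
We now realize the three addends in \eqref{eq:balance} by orbits, up to errors that cancel.

\textit{Step 2 (The matrix $F$).}
For each term in Lemma~\ref{lem:decomp} we apply Lemma~\ref{lem:switch} with $\eta=m^{-4}$ to the sequences $y'\coloneqq m^{-2}y$ and $z'\coloneqq m^2\gamma z/(1-\eps)$. The resulting matrix reads
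\begin{align*}
\gamma\,y\otimes z+\big(y'\otimes y'+\eps(y'\otimes z'+z'\otimes y')+\eps z'\otimes z'+\eta'\chi\otimes\chi\big).
\end{align*}
Together, these $O(m)$ orbits have the matrix $F+\Phi R_1\Phi^\top$ with a symmetric matrix $R_1$. Since $\eps\leq5^{-m}$, its spectral norm satisfies
\begin{align*}
\|R_1\|\lesssim m^2\big(m^{-4}+\eps m^64^m\big)\leq m^{-2}+m^8(4/5)^m.
\end{align*}
The energies of these orbits are $O(1)$.

\textit{Step 3 (The matrix $-\one\otimes\pi$).}
Let $\bar r\coloneqq\one+\pi/X$ and $P\coloneqq\diag((-1)^k)$. We take $r^\pm\coloneqq\bar r\pm P\bar r$ and $s^\pm\coloneqq\eps r^\pm$ with rest value one and weight $X/(2-2\eps)$. These are orbits, since every second entry vanishes. Their matrix equals
\begin{align*}
-\one\otimes\pi+\frac{\eps X}{1-\eps}\big((\bar r-\one)\otimes(\bar r-\one)+P\bar r\otimes P\bar r\big).
\end{align*}
The vectors $\one$ and $\bar r=(3+q/X)\one-2\Phi x/X$ have the form $\Phi\xi$ with $|\xi|\lesssim1$. So does $P\bar r$, because $P$ only changes signs of columns of $\Phi$. The matrix is therefore $-\one\otimes\pi+\Phi R_2\Phi^\top$ with symmetric $R_2$ and $\|R_2\|\lesssim\eps X\lesssim m^2(4/5)^m$. As $|s^\pm_k|\lesssim\eps$, the energies equal $XD(0,1)/(1-\eps)+O(1)$.

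\textit{Step 4 (Conclusion).}
For $m\geq m_0$ we have $\|R_1+R_2\|\leq1/2$. By \eqref{eq:slack} the matrix $S-\Phi(R_1+R_2)\Phi^\top$ is then positive semi-definite. Its range lies in that of $\Phi$, so Lemma~\ref{lem:linear} realizes it by at most $12m$ orbits, with energies $X+O(m2^m)$. According to \eqref{eq:balance}, the union of the three families has the matrix zero. Its energies are
\begin{align*}
\cE_k=X\Big(1+\frac{D(0,1)}{1-\eps}\Big)+O(m2^m)\qquad\text{for }k=1,\dots,n.
\end{align*}
This gives $\cE_n/\cE_1\geq1-O(2^{-m}/m)>1-2^{-m}$ if $m_0$ is large. Lemma~\ref{lem:real}~\eqref{itm:f} provides the problem.
\end{proof}

\subsection{Sharpness of the contraction factor}
If we allow for more rows, the estimate \eqref{eq:contraction} is attained in every step, up to the constant.
\begin{theorem}[Sharp contraction factor]\label{thm:sharp}
There is an absolute constant $C$ with the following property. For all $p>2$, all relaxation intervals with $K\geq C$, and all $n\geq2$ there is a weighted regression problem with $O(n+\log K)$ rows and exact regularization such that
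\begin{align}\label{eq:sharp}
E_{k+1}>(1-C/K)\,E_k\qquad\text{for all }k=1,\dots,n-1.
\end{align}
\end{theorem}

In this example the rows reach their rest value one after another, one in each step. Let $\vartheta\leq514^{-2}$ be a small absolute constant, fixed below, and let $K$ be so large that $T\coloneqq\vartheta K$ exceeds a suitable absolute constant. The hidden constants do not depend on $\vartheta$. We set
\begin{align*}
\mu\coloneqq1-1/T,\qquad\lambda\coloneqq\mu^2,\qquad L\coloneqq\diag(\mu^k)_{k=1}^n,\qquad\Gamma\coloneqq(\mu^{|k-l|})_{k,l=1}^n.
\end{align*}
\begin{lemma}[Traveling front]\label{lem:front}
There is a family of $O(n+\log K)$ orbits with energies $\cE_k=\lambda^kE'$ for some $E'\geq0$ and with matrix
\begin{align*}
G=L(-d\,\Gamma+\Delta\,\mathrm{Id}-Y)L.
\end{align*}
Here $d=256/(1-\lambda)+O(1)$, $|\Delta|\leq32$, $|Y_{kl}|\lesssim\mu^{|k-l|}$, and $Y_{kk}=Y_{k,k+1}=0$.
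\end{lemma}
\begin{proof}
\textit{Step 1 (Profile).}
We define sequences on $\Z$ with $s_t=a(s_{t-1})r_t$. Let $s_t=r_t=1$ for $t\geq1$, and let $s_0=1$ and $r_0=16$. We continue backwards. As long as $s_t/r_t>\eps$, we define $s_{t-1}\in(0,1)$ by $a(s_{t-1})=s_t/r_t$ and set $r_{t-1}\coloneqq257$. Since $a(s)\geq s$ on $[0,1]$, we have $s_{t-1}\leq s_t/16$. The recursion thus stops at an index $t_0<0$ with $|t_0|\lesssim\log K$. We redefine $r_{t_0}\coloneqq Ks_{t_0}\in(0,257]$. For $t<t_0$ we set
\begin{align*}
r_t\coloneqq\begin{cases}0&\text{if }t_0-t\text{ is odd},\\514&\text{if }t_0-t\text{ is even},\end{cases}\qquad\text{and}\qquad s_t\coloneqq\eps r_t.
\end{align*}
The family consists of the shifts $(s_{k-j},r_{k-j})_{k=1}^n$ for $j\geq1$, with rest value one and weight $\lambda^j$. The indices $j>n-t_0$ produce only two distinct orbits, and we merge equal orbits by adding their weights. The energies have the stated form with $E'=\sum_{t\leq0}\lambda^{-t}D(s_t,1)$.

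\textit{Step 2 (All entries).}
Only the shifts with $j\geq k\vee l$ contribute to $G_{kl}$, so
\begin{align*}
G_{kl}=-\frac{256\,\lambda^{k\vee l}}{1-\lambda}+\sum_{j\geq k\vee l}\lambda^js_{k-j}(r_{l-j}-1)-\sum_{j\geq k\vee l}\lambda^j(r_{l-j}-257).
\end{align*}
The modulus of the first sum is at most $513\,\lambda^{k\vee l}(2+514\,\eps T)$. The sums of $r_t-257$ over intervals of non-positive integers are $O(1)$, so summation by parts shows that the second sum is $O(\lambda^{k\vee l})$. Hence,
\begin{align}\label{eq:entries}
\mu^{-k-l}G_{kl}=-\mu^{|k-l|}\Big(\frac{256}{1-\lambda}+O(1)\Big).
\end{align}

\textit{Step 3 (Two diagonals).}
The numbers $d\coloneqq-\lambda^{-l}G_{l-1,l}$ and
\begin{align*}
\Delta\coloneqq\lambda^{-l}(G_{ll}-G_{l-1,l})=\sum_{t\leq0}\lambda^{-t}(s_t-s_{t-1})(r_t-1)
\end{align*}
do not depend on $l$. In modulus, the index $t=0$ contributes at most $15$ to $\Delta$, the indices $t_0\leq t<0$ at most $256\,s_{-1}\leq16$, and all others at most $514^2\eps T\leq1$. This choice of $d$ and $\Delta$ gives $Y_{kk}=Y_{k,k+1}=0$. The remaining claims follow from \eqref{eq:entries}.
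\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textit{Step 1 (Switches).}
Let $\mathcal M$ be the space of matrices $Z\in\R^{n\times n}$ with $Z_{kk}=Z_{k,k+1}=0$, equipped with the norm
\begin{align*}
\|Z\|_*\coloneqq\max\Big\{\max_{k,l}|Z_{kl}|,\ \frac1T\max_k\sum_l|Z_{kl}|,\ \frac1T\max_l\sum_k|Z_{kl}|\Big\}.
\end{align*}
We split the $k$-th row of $Z\in\mathcal M$ into three vectors $z^{k,1},z^{k,2},z^{k,3}$: the entry in column $k-1$, the remaining entries in even columns, and the remaining entries in odd columns. After extension by zero, each triple $(\{k\},Le_k,Lz^{k,i})$ is admissible. Lemma~\ref{lem:switch} with a sufficiently small $\eta$ provides at most $6n$ orbits with the matrix
\begin{align}\label{eq:switches}
L\big(3\,\mathrm{Id}+Z+\eps Z^\top+\eps Q(Z)+R\big)L,\qquad\text{where }Q(Z)\coloneqq\sum_{k,i}z^{k,i}\otimes z^{k,i}
\end{align}
and $R$ is diagonal with $\|R\|\leq1/2$. The bound $|Q(Z)_{ll'}|\leq\sum_k|Z_{kl}||Z_{kl'}|$ implies $\|Q(Z)\|_*\leq T\|Z\|_*^2$.

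\textit{Step 2 (Cancellation of $Y$).}
Lemma~\ref{lem:front} shows that $Y\in\mathcal M$ and $\|Y\|_*\leq C_0$ with an absolute constant $C_0$. No vector $z^{k,i}$ has two consecutive non-zero entries, so the off-diagonal part $Q^\circ(Z)$ of $Q(Z)$ belongs to $\mathcal M$. Since $\eps T=\vartheta$, the continuous map
\begin{align*}
Z\mapsto\big(Y-\eps Q^\circ(Z)\big)/(1-\eps)
\end{align*}
sends the ball $\{Z\in\mathcal M\colon\|Z\|_*\leq2C_0\}$ into itself if $\vartheta$ is small. Let $Z$ be a fixed point, which exists by Brouwer's theorem. Then \eqref{eq:switches} equals $L(Y+U)L$ with the symmetric matrix
\begin{align*}
U\coloneqq3\,\mathrm{Id}+\eps(Z+Z^\top)+\eps\big(Q(Z)-Q^\circ(Z)\big)+R.
\end{align*}
The Schur test gives $\|Z\|\leq T\|Z\|_*$. We can thus fix $\vartheta$ such that
\begin{align*}
\|U\|\leq3+4\vartheta C_0+4\vartheta C_0^2+1/2\leq4.
\end{align*}
As $\eps Q(Z)_{kk}\leq1$, the energies of the switches are $O(\lambda^k)$ for small $\eta$.

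\textit{Step 3 (Conclusion).}
The symbol of the Toeplitz matrix $\Gamma$ is the Poisson kernel, whose minimum is $(1-\mu)/(1+\mu)$. All eigenvalues of $d\,\Gamma$ are therefore at least
\begin{align*}
256/(1+\mu)^2-O(1/T)\geq63.
\end{align*}
Consequently, $L(d\,\Gamma-\Delta\,\mathrm{Id}-U)L$ is positive definite, and we realize it by Lemma~\ref{lem:linear}. Together with the front and the switches we obtain a family with matrix zero and
\begin{align*}
\cE_k=\lambda^k\big(E'+d/2+O(1)\big).
\end{align*}
Since $d/2\geq T$, this yields $\cE_{k+1}/\cE_k\geq1-O(1/T)$. The theorem follows from $T=\vartheta K$ and Lemma~\ref{lem:real}~\eqref{itm:f}.
\end{proof}

\begin{remark}[Upper truncation]
For $|s|>1$, the proofs in this section use only that $a$ is Lipschitz continuous and non-decreasing in $|s|$. Theorems~\ref{thm:exp} and \ref{thm:sharp} therefore remain valid for the scheme with relaxation interval $[\delta_-,\infty)$. The number $\delta_+$ is then a free parameter, which equals the largest residual of the minimizer. In this case Theorem~\ref{thm:exp} applies to all $m\geq m_0$ with $p$ and $\delta_-$ fixed.
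\end{remark}

\section{Applications}\label{sec:app}
Theorem~\ref{thm:sharp} carries over to both model problems in \cite[Sec.~4]{Sto26}. We use that each $E_k$ depends continuously on $(A,b,w,f)$ as long as $A$ has full column rank. The strict inequalities \eqref{eq:sharp} thus persist under small changes of the data.

\subsection{Linear regression in $\ell^p$}
\begin{corollary}[Unweighted regression]\label{cor:reg}
Under the assumptions of Theorem~\ref{thm:sharp} there is a problem with $f=0$ and $w_\alpha=1$ for all $\alpha$ that satisfies \eqref{eq:sharp}.
\end{corollary}
\begin{proof}
By continuity we may assume that the weights in Theorem~\ref{thm:sharp} are rational. Since $f=0$, multiplying them by a common denominator leaves the iterates and the ratios $E_{k+1}/E_k$ unchanged. Finally, we replace each row of integer weight $w_\alpha$ by $w_\alpha$ copies of weight one.
\end{proof}

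\subsection{Graph $p$-Laplacian}
In a graph $p$-Laplace problem \cite[Sec.~2.2.1]{Sto26} the rows are the edges of a weighted graph, the residuals are differences of vertex values, some vertices carry prescribed labels, and $f=0$. We reproduce a general matrix on a graph by spreading each row over many parallel edges of a lattice. The edge weights come from the differentiation formula for box splines \cite{BHR93}.
\begin{corollary}[Graphs]\label{cor:graph}
Under the assumptions of Theorem~\ref{thm:sharp} there is a finite connected weighted graph with real-valued labels whose graph $p$-Laplace problem satisfies \eqref{eq:sharp}.
\end{corollary}
\begin{proof}
\textit{Step 1 (Integer rows).}
Using Lemma~\ref{lem:real}~\eqref{itm:b} at the end of the proof of Theorem~\ref{thm:sharp}, we obtain a problem with $b=0$ that satisfies \eqref{eq:sharp}. By continuity we may assume that $A$ is rational. After scaling the unknowns, its rows $A_\alpha$ belong to $\Z^N$. We discard zero rows, which have no effect.

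\textit{Step 2 (Lifting).}
Let $h\geq0$ be a smooth and compactly supported function on $\R^N$ with $\sum_{x\in\Z^N}h(x+y)=1$ for all $y$. The commuting operators $(U_\alpha h)(y)\coloneqq\int_0^1h(y-tA_\alpha)\,\mathrm{d}t$ preserve these properties. The functions $H\coloneqq(\prod_\beta U_\beta)h$ and $h_\alpha\coloneqq(\prod_{\beta\neq\alpha}U_\beta)h$ satisfy
\begin{align*}
A_\alpha\cdot\nabla H(x)=h_\alpha(x)-h_\alpha(x-A_\alpha).
\end{align*}
For all $x\in\Z^N$ and $\alpha$ with $h_\alpha(x)>0$ we draw an edge of type $\alpha$ from $x$ to $x+A_\alpha$ with weight $w_\alpha h_\alpha(x)$. Given $s\in\Sigma_f$, we assign the flux $s_\alpha$ to all edges of type $\alpha$. The net inflow at a vertex $x$ then equals
\begin{align*}
\sum_\alpha w_\alpha s_\alpha\big(h_\alpha(x-A_\alpha)-h_\alpha(x)\big)=-f\cdot\nabla H(x)\eqqcolon\tilde f(x),
\end{align*}
independently of $s$. We choose a root $x_0$ in each connected component and identify all roots to one vertex with label zero. For $v\in\R^N$, the function given by $(x-x_0)\cdot v$ on the component of $x_0$ has the difference $A_\alpha\cdot v$ along every edge of type $\alpha$. By uniqueness, the iterates and the minimizer of the graph problem with right-hand side $\tilde f$ arise in this way from those of the original problem. As the edges of type $\alpha$ have the total weight $w_\alpha$, the errors \eqref{eq:error} coincide. Edges with the same endpoints have the same flux up to orientation, so we can merge them by adding their weights.

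\textit{Step 3 (Labels).}
Let $\tilde u$ be the minimizer on the graph. We apply Lemma~\ref{lem:rhs} with $\tau=1/\ell$ for a large integer $\ell$. For each unlabeled vertex $x$ with $\tilde f(x)\neq0$ we use $\gamma_x=|\tilde f(x)|$ and $f_x=\pm e_x$, with the sign of $\tilde f(x)$. We replace the new row by a path of $\ell$ edges of weight $\gamma_x/g(\delta_-)$ that leads from $x$ to a new vertex with label $\tilde u(x)\pm\ell\delta_-$. The iterates and the minimizer extend affinely along this path. Each of its edges then has the residual and the flux of the replaced row, and the total weights agree. The errors are thus unchanged, and \eqref{eq:sharp} holds for large $\ell$.
\end{proof}

Both reductions can increase the number of rows enormously. They do not show that the exponential dependence on $M$ in Theorem~\ref{thm:exp} occurs for graphs or for unweighted regression, and we leave this question open.

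\end{document}
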